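# Approximate Counting and Influence Estimation for Monotone Boolean Functions in $1.0873^n$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence-based methods for consensus maximisation (MaxCon) rank data points by their influences in a Monotone Boolean Function (MBF). These influences can be exponentially small, in which case direct sampling sees nothing. We determine, up to polynomial factors, the worst-case cost of estimating them at their own scale. Given only oracle access to an arbitrary MBF of $n$ variables, a randomised algorithm estimates its number of zeros within a factor $1\pm\varepsilon$, and every uniform influence to within $\varepsilon$ times the largest one. It uses $c^n\,\mathrm{poly}(n,1/\varepsilon)$ expected queries and time, where $c=1.0872\ldots$, and polynomial space. No smaller base is possible in the oracle model, and the optimal base for quantum queries is $\sqrt c$. The method also approximately counts the independent sets of any $n$-vertex graph and the solutions of any $n$-variable 2-CNF formula in expected time $1.0505^n\,\mathrm{poly}(n,1/\varepsilon)$. The best previous bases for these two problems were $1.1869$ and $1.2373$.

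## 1. Introduction

In robust fitting by Maximum Consensus (MaxCon), we are given $n$ data points with residual functions $r_1,\dots,r_n$ and a tolerance $\tau$. A subset $S\subseteq[n]$ is *feasible* if some model $\theta$ has $r_i(\theta)\le\tau$ for all $i\in S$. The goal is a largest feasible subset. Setting $f(S)=0$ for feasible sets and $f(S)=1$ for all others gives a function of the following kind.

**Definition 1.1.** A function $f:2^{[n]}\to\{0,1\}$ is a *Monotone Boolean Function* (MBF) if $S\subseteq T$ implies $f(S)\le f(T)$. Its zeros are called *feasible*, and its inclusion-maximal zeros are called *upper zeros*.

**Definition 1.2.** An MBF is an *ideal single structure* if, for some integer $p$ and some set $M$ with $|M|>p$, its feasible sets are exactly the subsets of $M$ and the sets of size at most $p$.

Tennakoon et al. [24] showed that outliers have larger influence than inliers in an ideal structure. They built on this a MaxCon algorithm that repeatedly discards a point of large estimated influence. The algorithm assumes that the estimates preserve the order of the true influences.

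That assumption is demanding, because the influences are tiny. In an ideal structure with $n=200$, $p=8$ and 40 outliers, every uniform influence is below $10^{-11}$. Sampling at a lower rate makes them visible, but changes the quantity being estimated. Exhaustive evaluation takes $2^n$ feasibility tests. We ask how many tests are really needed.

**Theorem 1.1.** *Let*
$$c=\max_{0<t<1}\Big(1+(2^t-1)^{1/(1-t)}\Big)^{1-t}=1.0872\ldots \tag{1}$$
*There is a randomised algorithm that, given oracle access to any MBF $f$ of $n$ variables and $\varepsilon,\delta\in(0,\frac12]$, returns with probability at least $1-\delta$:*

*(a) the number of feasible sets, within a factor $1\pm\varepsilon$;*

*(b) every uniform influence $\mathrm{Inf}_i[f]$, within $\varepsilon\max_j\mathrm{Inf}_j[f]$.*

*It uses $c^n\,\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ expected queries and time, and polynomial space. Conversely, any randomised algorithm that achieves either (a) or (b) for all MBFs, with $\varepsilon=\frac12$ and probability $\frac23$, makes $\Omega(c^n/n^3)$ expected queries on some input.*

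To our knowledge, the best earlier general bound for (a) is about $2^{n/2}$ (see [8]). Our contributions are as follows.

1. For every sampling rate $q$, we give an estimator and a sampler whose cost is a polynomial times one explicit quantity, the *bottleneck* $\Lambda_q(f)$ (Theorem 3.4).
2. We show that, up to polynomial factors, no better cost can be guaranteed from the numbers of feasible sets of each size (Theorem 4.2). We also find the optimal worst-case base for each fixed $q$, for both classical and quantum queries. The worst case already occurs when distinguishing an ideal single structure from data with no structure.
3. We obtain faster approximate counting for problems outside robust fitting, as in the table below.

| Objects counted approximately | Previous base | This paper |
|---|---|---|
| Zeros of an MBF given by an oracle | $1.4143$ [8] | $1.0873$ (optimal) |
| The same, with quantum queries | $1.1893$ [8] | $1.0428$ (optimal) |
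| Independent sets of a graph | $1.1869$ [8] | $1.0505$ |
| Solutions of a 2-CNF formula | $1.2373$ [8] | $1.0505$ |
| Solutions of a Horn formula | $1.4143$ [8] | $1.0873$ |

Bases are rounded up. In the first, second and last rows, the previous base comes from the general theorems of [8] with the trivial bound $2^n$ on the count. Our constants are defined exactly in (1) and (9), and their decimal values come from numerical maximisation.

## 2. Background

### 2.1 Boolean functions and influences

Unless stated otherwise, we assume $f(\emptyset)=0$, since the only other MBF is the constant 1. Let $\mathcal F$ be the family of feasible sets, let $F_a$ be the number of these of size $a$, and put
$$P(z)=\sum_{S\in\mathcal F}z^{|S|}=\sum_aF_az^a .$$

Fix $q\in(0,1)$ and let $\lambda=q/(1-q)$. A set $S\sim\mu_q$ contains each point independently with probability $q$. Write
$$Z=\Pr_{S\sim\mu_q}[S\in\mathcal F]=\frac{P(\lambda)}{(1+\lambda)^n},$$
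and let $\nu$ be $\mu_q$ conditioned on feasibility. The *influence* of point $i$ is
$$\mathrm{Inf}^{(q)}_i[f]=\Pr_{S\sim\mu_q}\big[f(S\setminus\{i\})\ne f(S\cup\{i\})\big].$$
The uniform influence $\mathrm{Inf}_i[f]$ is the case $q=\frac12$. The event in this definition is independent of whether $i\in S$, so
$$(1-q)\,\mathrm{Inf}^{(q)}_i[f]=Z\cdot\mathbb E_{S\sim\nu}\,f(S\cup\{i\}). \tag{2}$$
Thus every influence lies in $[0,Z/(1-q)]$. We measure errors on this scale.

**Definition 2.1.** Estimates $\hat Z,\hat I_1,\dots,\hat I_n$ are *$\varepsilon$-accurate* if
$$|\hat Z-Z|\le\varepsilon Z\qquad\text{and}\qquad\big|\hat I_i-\mathrm{Inf}^{(q)}_i[f]\big|\le\frac{\varepsilon Z}{1-q}\quad\text{for all }i.$$

Relative error for each influence separately is much more expensive. Suppose that $S$ is feasible exactly when $|S\setminus\{n\}|\le\lfloor n/2\rfloor$, so that point $n$ has influence zero. Declaring any one upper zero infeasible makes this influence positive, and detecting the change takes $\Omega(2^n/\sqrt n)$ queries.

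### 2.2 Feasibility at lower rates and the bottleneck

For $t\in[0,1]$, define
$$q_t=1-(1-q)^t,\qquad\lambda_t=(1+\lambda)^t-1,\qquad Z(t)=\Pr_{S\sim\mu_{q_t}}[S\in\mathcal F]=\frac{P(\lambda_t)}{(1+\lambda)^{tn}}.$$
The union of $j$ independent samples from $\mu_{q_{1/L}}$ has law $\mu_{q_{j/L}}$. We may therefore regard $t$ as time, with a random set growing from $\emptyset$ at time 0 to a sample of $\mu_q$ at time 1.

**Definition 2.2.** The *bottleneck* of $f$ at rate $q$ is
$$\Lambda_q(f)=\max_{0\le t\le1}\frac{Z(t)}{Z^t}=\max_{0\le t\le1}\frac{P(\lambda_t)}{P(\lambda)^t}\ \ge 1. \tag{3}$$

To interpret (3), let the growing set be cloned at a steady rate, so that there are $Z^{-t}$ copies at time $t$. On average, one copy is feasible at time 1. An infeasible copy can be abandoned together with all its future clones. The bottleneck is the largest expected number of copies that must be followed at any one time.

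Running times count an oracle call as one step. We assume that coins of a prescribed bias are available.

### 2.3 Related work

**Influences in robust fitting.** The approach of [24] was extended to weighted influences in [26] and to quantum circuits in [7, 25]. Yang et al. [25] identify influence computation as the main cost, and state an additive error bound for the sampled estimates. Ron et al. [22] estimate the total influence $I$ of an MBF with relative error using about $\sqrt n/I$ queries. That bound can be as large as exhaustive search when feasible sets are rare.

**Approximate counting in exponential time.** Goldberg, Lapinskas and Richerby [11] obtained the base $1.2041$ for independent sets. Clinch et al. [8] improved it to $1.1869$ and obtained $1.2373$ for 2-CNF. Their general method enumerates solutions when there are few and samples when there are many. For bipartite graphs, Liu and Yin [18] give a subexponential algorithm, which our results do not improve.

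**Splitting.** Cloning promising trajectories is the classical splitting method [13]; see also [2, 10]. It has been applied to network reliability by revealing a random set in stages [6, 15]. The tree in Section 3.2 is a construction of this kind. The usual analyses need a well-chosen importance function, a balance condition, or special structure such as the cuts of a graph.

Our new ingredient is a way to control the estimator for every MBF, with no such hypothesis. It combines a pointwise version of the chain-rule argument behind Han's inequality [12] with the cycle lemma [23]. Rotating paths is a familiar device for branching random walks [1], where the path statistic is a sum of independent steps. Here there is no such sum to begin with. The correction that divides by the number of successful rotations is modelled on the coverage weights of Karp, Luby and Madras [16].

## 3. Proposed Method

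The cloning process of Section 2.2 has one feasible survivor on average. This alone does not give an estimator, since the average could come from rare runs with enormous numbers of survivors. Such a run occurs when some copy gets so far ahead that many of its descendants survive.

The order in which a set receives its points does not affect its final feasibility. We show that almost every successful history has a cyclic reordering that never gets far ahead. We can then discard the overcrowded runs and compensate by reweighting the others.

### 3.1 Light rotations

This subsection does not use monotonicity. Let $\pi$ be a probability distribution with full support on a finite set $\Omega$, and let $X=(X_1,\dots,X_L)$ have independent coordinates with law $\pi$. Let $\sigma(x_1,\dots,x_L)=(x_2,\dots,x_L,x_1)$.

Fix $E\subseteq\Omega^L$ with $\sigma E=E$ and $Z=\Pr[X\in E]>0$. Write $\Pr_E$ and $\mathbb E_E$ for conditioning on $X\in E$. For $J\subseteq[L]$, put
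$$h_J(x)=\Pr[X\in E\mid X_J=x_J],\qquad h_j=h_{\{1,\dots,j\}}.$$

**Definition 3.1.** For $R\ge1$, a sequence $x\in E$ is *$R$-light* if $h_j(x)\le R\,Z^{1-j/L}$ for all $0\le j\le L$.

**Lemma 3.1.** *With $\Pr_E$-probability at least $1-L^2/R$, some rotation $\sigma^rX$ is $R$-light.*

*Proof.* For $x\in E$, let $\rho_i(x)=h_i(x)/h_{i-1}(x)>0$. Since $h_0=Z$ and $h_L(x)=1$, we have $\prod_i\rho_i(x)=1/Z$. Define
$$K_i(x_i\mid x_{<i})=\Pr\nolimits_E[X_i=x_i\mid X_{<i}=x_{<i}],$$
taking $K_i=\pi$ after histories of probability zero. For $x\in E$, Bayes' rule gives
$$K_i(x_i\mid x_{<i})=\pi(x_i)\rho_i(x),\qquad \Pr\nolimits_E[X_J=x_J]=\frac{h_J(x)}Z\prod_{i\in J}\pi(x_i).$$

For each $J$, define
$$Q_J(x)=\Pr\nolimits_E[X_J=x_J]\prod_{i\notin J}K_i(x_i\mid x_{<i}).$$
This is a probability distribution on $\Omega^L$: first draw $x_J$, and then draw the remaining coordinates in increasing order. For $x\in E$,
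$$\frac{Q_J(x)}{\Pr_E[X=x]}=\frac{h_J(x)}{Z\prod_{i\in J}\rho_i(x)}.$$
The $\Pr_E$-mean of this ratio is $Q_J(E)\le1$. There are at most $L^2$ nonempty cyclic intervals in $[L]$. By Markov's inequality and a union bound, with probability at least $1-L^2/R$ the sequence $x=X$ satisfies
$$h_J(x)\le R\,Z\prod_{i\in J}\rho_i(x)\quad\text{for every cyclic interval }J. \tag{4}$$

Fix such an $x$. The numbers $a_i=\ln\rho_i(x)+(\ln Z)/L$ sum to zero. Extend them periodically, so that their partial sums are periodic too. Choose $r\in\{0,\dots,L-1\}$ to maximise $a_1+\dots+a_r$. Then $a_{r+1}+\dots+a_{r+j}\le0$ for every $j$. For $J=\{r+1,\dots,r+j\}$, taken modulo $L$, this says that $\prod_{i\in J}\rho_i(x)\le Z^{-j/L}$.

Since $E$ is invariant under rotation, $h_j(\sigma^rx)=h_J(x)$. Now (4) gives $h_j(\sigma^rx)\le RZ^{1-j/L}$. ∎

### 3.2 A weighted sample from a tree

We return to an MBF $f$ and a rate $q$. Put
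$$L=\lceil n\log_2(1+\lambda)\rceil,$$
so that $Z\ge(1-q)^n\ge2^{-L}$. A *piece* is a sample from $\pi=\mu_{q_{1/L}}$. Let $E$ consist of the sequences of $L$ pieces whose union $U(x)$ is feasible. This event is invariant under rotation and has probability $Z$. Under $\Pr_E$, the union has law $\nu$.

For an integer $0\le\beta\le L$, let $B=2^\beta$ and $B_j=2^{\lfloor\beta j/L\rfloor}$. Consider the rooted tree of depth $L$ in which each node of depth $j<L$ has $B_{j+1}/B_j\in\{1,2\}$ children. It has $B_j$ nodes at depth $j$, and
$$\tfrac12B^{j/L}\le B_j\le B^{j/L}. \tag{5}$$

In a *fresh tree*, every node except the root carries an independent piece. A node is feasible if the union of the pieces on its path from the root is feasible. In a tree *planted with $y$*, the leftmost path to a leaf carries the given sequence $y$, and all other pieces are independent as before.

By monotonicity, a depth-first search that turns back at infeasible nodes finds every feasible leaf. Pieces are generated only when the search reaches them.

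Fix $\eta\in(0,\frac1{16}]$, and set $R=2L^2/\eta$ and $C=\lceil6LR/\eta\rceil$.

> **Algorithm 1: one weighted run, with parameter $\beta$.**
>
> 1. Search a fresh tree. If it has more than $C$ feasible leaves, return the empty list.
> 2. For each feasible leaf, with sequence $x$, and each $r=1,\dots,L-1$, search a new independent tree planted with $\sigma^rx$. Set $\xi_r=1$ if that tree has at most $C$ feasible leaves, and $\xi_r=0$ otherwise.
> 3. Give that leaf the weight $w=L/(1+\xi_1+\dots+\xi_{L-1})$.
> 4. Return the list of pairs $(U(x),w)$, one for each feasible leaf of the fresh tree.

For $g:\mathcal F\to[0,1]$, let $Y_g$ be the sum of $w\,g(S)$ over the returned pairs $(S,w)$. By construction,
$$0\le Y_g\le LC. \tag{6}$$
Call $\beta$ *admissible* if $BZ\le1$. The next lemma shows that the cap (6) then introduces little bias.

**Lemma 3.2.** *If $\beta$ is admissible, there is a function $\kappa:\mathcal F\to[0,1]$ with $\mathbb E_\nu\kappa\ge1-\eta$ such that, for every $g$,*
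$$\mathbb E\,Y_g=BZ\cdot\mathbb E_\nu[\kappa g].$$

*Proof.* For $y\in E$, let $\alpha(y)$ be the probability that a tree planted with $y$ has at most $C$ feasible leaves. By the symmetry of the tree, planting along any other path gives the same probability.

Fix one leaf of the fresh tree and let $x$ be its sequence. Let $\xi_0$ indicate that the fresh tree has at most $C$ feasible leaves. For the analysis, generate $\xi_1,\dots,\xi_{L-1}$ whenever $x\in E$, even if $\xi_0=0$. Given $x\in E$, these $L$ bits are independent, and $\xi_r$ has mean $\alpha(\sigma^rx)$.

Put $\Xi=\sum_{r=0}^{L-1}\xi_r$, and use the convention $0/0=0$. The expected contribution of this leaf to $Y_g$ is
$$Z\cdot\mathbb E_E\big[g(U(x))\,L\xi_0/\Xi\big].$$
The map $(x,\xi_0,\dots,\xi_{L-1})\mapsto(\sigma x,\xi_1,\dots,\xi_{L-1},\xi_0)$ preserves the joint law, and it changes neither $U(x)$ nor $\Xi$. We may therefore replace $\xi_0$ by any $\xi_r$ in this expectation. Averaging over $r$ gives
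$$Z\cdot\mathbb E_E\big[g(U(x))\,\mathbf 1\{\Xi>0\}\big].$$
Summing over the $B$ leaves proves the formula, with $\kappa(S)=\Pr_E[\Xi>0\mid U(x)=S]$.

It remains to bound $\Pr_E[\Xi=0]$. Suppose that $y$ is $R$-light. In a tree planted with $y$, a leaf whose last ancestor on the planted path has depth $j$ is feasible with probability $h_j(y)$. There are at most $B/B_j$ such leaves. By (5), the expected number of feasible leaves is at most
$$1+\sum_{j=0}^{L-1}\frac B{B_j}h_j(y)\le1+2R\sum_{j=0}^{L-1}(BZ)^{1-j/L}\le3LR.$$
Hence $\alpha(y)\ge1-3LR/C\ge1-\eta/2$. By Lemma 3.1, $x$ has an $R$-light rotation with $\Pr_E$-probability at least $1-\eta/2$. Thus $\Pr_E[\Xi=0]\le\eta$. ∎

**Lemma 3.3.** *If $\beta$ is admissible, Algorithm 1 makes $O(L^3\Lambda_q(f))$ queries in expectation. For any $\beta\le L$, it makes at most $(1+LC)L2^L$ queries.*

*Proof.* Write $\Lambda=\Lambda_q(f)$. Every queried node is one of at most two children of a feasible node, so it suffices to count feasible nodes. In a fresh tree, their expected number at depth $j$ is
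$$B_jZ(j/L)\le Z^{-j/L}Z(j/L)\le\Lambda.$$

In a planted tree, consider the nodes at depth $j$ whose last ancestor on the planted path has depth $i<j$. There are at most $B_j/B_i\le2B^{(j-i)/L}$ of them. Each has $j-i$ independent unplanted pieces on its path, so by monotonicity it is feasible with probability at most $Z((j-i)/L)$. Each pair $(i,j)$ therefore contributes at most $2\Lambda$. A planted search thus costs $O(L^2\Lambda)$ in expectation, whatever sequence is planted.

The expected number of planted searches is at most $L\cdot BZ\le L$, which proves the first claim. For the second, a run searches at most $1+LC$ trees, each with at most $L2^L$ non-root nodes. ∎

### 3.3 Estimating the influences

We do not know $Z$ in advance, so we increase $\beta$ until feasible leaves become common. Let $g_0=1$ and $g_i(S)=f(S\cup\{i\})$ for $i\in[n]$. Set
$$\eta=\frac\varepsilon8,\qquad m=\left\lceil\Big(\frac{LC}\eta\Big)^2\ln\frac{2(n+1)(L+1)2^L}\delta\right\rceil.$$

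> **Algorithm 2: influence estimation.**
>
> For $\beta=0,1,\dots,L$:
>
> 1. Run Algorithm 1 independently $m$ times. Let $\bar Y_i$ be the average of $Y_{g_i}$, for $0\le i\le n$.
> 2. If $\bar Y_0>3/8$ or $\beta=L$, stop and return $\hat Z=2^{-\beta}\bar Y_0$ and $\hat I_i=2^{-\beta}\bar Y_i/(1-q)$.

**Theorem 3.4.** *Let $f$ be any MBF with $f(\emptyset)=0$, let $q\in(0,1)$, and let $\varepsilon,\delta\in(0,\frac12]$. Algorithm 2 returns $\varepsilon$-accurate estimates with probability at least $1-\delta$. Its expected time and number of queries are at most*
$$\Lambda_q(f)\cdot\mathrm{poly}\big(n,L,1/\varepsilon,\log(1/\delta)\big),$$
*and its space is polynomial in the same four parameters. Within the same bounds, one can sample a feasible set whose law is within total variation distance $\varepsilon$ of $\nu$. Neither procedure needs to know $\Lambda_q(f)$.*

*Proof.* By (6) and Hoeffding's inequality, with probability at least $1-\delta2^{-L}$, every average computed is within $\eta$ of its mean. Call this the good event.

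*Accuracy.* Assume the good event. At an admissible stage, put $y=2^\beta Z\le1$. Lemma 3.2 gives
$$\big|\bar Y_i-y\,\mathbb E_\nu g_i\big|\le2\eta\le\tfrac18\qquad(0\le i\le n). \tag{7}$$
Stage 0 is admissible. If an admissible stage does not stop, then $y\le\frac12$, so the next stage is admissible. Thus every stage that is executed is admissible.

At the final stage, $y>\frac14$. This follows from (7) if $\bar Y_0>\frac38$, and from $Z\ge2^{-L}$ if $\beta=L$. Dividing (7) by $2^\beta$ gives errors of at most $2\eta Z/y\le\varepsilon Z$. By (2), the output is $\varepsilon$-accurate.

*Cost.* Lemma 3.3 bounds the expected cost of each admissible stage. Evaluating the $g_i$ adds at most $nC$ queries per run. An inadmissible stage is reached with probability at most $2^{-L}$ and costs at most $2^L$ times a polynomial. Such stages therefore add only a polynomial to the expectation. The searches store only their current paths and at most $C+1$ leaves.

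*Sampling.* Run Algorithm 2 with $\delta=\eta$ and keep its final $\beta$. Then repeat Algorithm 1. After each run, select a returned pair $(S,w)$ with probability $w/(LC)$, and select nothing with the remaining probability. This is possible by (6). Output the first selected set, or output $\emptyset$ if $\lceil5LC\ln(1/\eta)\rceil$ runs select nothing.

On the good event, each run selects a set with probability at least $y(1-\eta)/(LC)\ge1/(5LC)$. By Lemma 3.2, the selected set has law proportional to $\kappa\nu$. Both this law and $\nu$ dominate the measure $\kappa\nu$, whose mass is at least $1-\eta$, so their distance is at most $\eta$. Failure of the good event and failure to select each add at most $\eta$. The total error is at most $3\eta\le\varepsilon$, and the cost is bounded as before. ∎

## 4. Results

Theorem 3.4 reduces the design of an estimator to an inequality between two values of the polynomial $P$. We first treat arbitrary MBFs and prove matching lower bounds. We then turn to classes with a smaller bottleneck.

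### 4.1 Arbitrary monotone functions

For $0<t<1$, define
$$\omega_t=\big(\lambda_t/\lambda^t\big)^{1/(1-t)},\qquad c_q=\max_{0<t<1}(1+\omega_t)^{1-t}.$$
Since $0<\lambda_t<\lambda$, we have $0<\omega_t<\lambda$. The function being maximised exceeds 1 on $(0,1)$ and tends to 1 at both ends. Hence the maximum exists and $c_q>1$. For $q=\frac12$ it is the constant $c$ of (1), attained near $t=0.378$.

**Theorem 4.1.** *Every MBF $f$ of $n$ variables with $f(\emptyset)=0$ has $\Lambda_q(f)\le c_q^n$. For some $p$, the MBF whose feasible sets are those of size at most $p$ has $\Lambda_q\ge c_q^n/(n+1)$.*

*Proof.* We have $\lambda_t=\lambda^t\omega_t^{1-t}$. Hölder's inequality gives
$$P(\lambda_t)\le P(\lambda)^t\,P(\omega_t)^{1-t}\le P(\lambda)^t\,(1+\omega_t)^{(1-t)n},$$
which proves the upper bound.

For the lower bound, let $t$ attain $c_q$ and write $\omega=\omega_t$. Choose $p$ to maximise $\binom np\omega^p$, so that this term is at least $(1+\omega)^n/(n+1)$. Since $\lambda>\omega$, the sets of size at most $p$ have
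$$P(\lambda)=\sum_{a\le p}\binom na\omega^a(\lambda/\omega)^a\le(n+1)\binom np\lambda^p.$$
Also $P(\lambda_t)\ge\binom np\lambda_t^p$. Therefore
$$\frac{P(\lambda_t)}{P(\lambda)^t}\ge(n+1)^{-t}\left(\binom np\omega^p\right)^{1-t}\ge\frac{c_q^n}{n+1}.\qquad∎$$

*Proof of the upper bound in Theorem 1.1.* Two queries detect whether $f$ is constant, so assume that it is not. Take $q=\frac12$, for which $L=n$ and $|\mathcal F|=2^nZ$. Theorems 3.4 and 4.1 give (a).

For (b), consider the dual MBF $f^\dagger(S)=1-f([n]\setminus S)$. It has the same uniform influences as $f$, and its feasibility probability is $1-Z$. Run Algorithm 2 on both functions, with accuracy $\varepsilon'=\varepsilon/(2n)\le\frac14$ and failure probability $\delta/2$. Keep the influence estimates of the one with smaller $\hat Z$. Its true feasibility probability is at most
$$2\min(Z,1-Z)\le4Z(1-Z)\le\sum_i\mathrm{Inf}_i[f]\le n\max_i\mathrm{Inf}_i[f].$$
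The middle step is the Poincaré inequality on the Boolean cube [21]. Each influence error is therefore at most $2\varepsilon'n\max_i\mathrm{Inf}_i[f]=\varepsilon\max_i\mathrm{Inf}_i[f]$. ∎

### 4.2 Lower bounds and the ideal single structure

Given $f$, let $\mathcal F^*$ consist of the first $F_a$ sets of size $a$ in colexicographic order, for each $a$. The Kruskal–Katona theorem [17] says that $\mathcal F^*$ is closed under taking subsets. It therefore defines an MBF $f^*$ with the same polynomial $P$, and hence the same $Z$ and the same bottleneck.

**Theorem 4.2.** *Suppose that*
$$D:=\frac{(1-q)\Lambda_q(f)}{6(n+1)^2}>1.$$
*Consider an algorithm that, on every MBF of $n$ variables, returns $\frac12$-accurate estimates with probability at least $\frac23$. If it is a classical randomised algorithm, it makes at least $D/3$ expected queries on $f^*$. If it is a quantum algorithm making at most $T$ queries, then $T=\Omega(\sqrt D)$.*

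*The same bounds hold if only $\hat Z$ is required, if only the $\hat I_i$ are required, or if the influences are instead required to within half of the largest influence.*

*Proof.* We hide a large feasible set where queries are unlikely to find it.

Write $\Lambda=\Lambda_q(f)$, and let $t$ attain the maximum in (3). Since $\Lambda>1$, we have $0<t<1$. Choose $p$ to maximise $F_p\lambda_t^p$, so that
$$\Lambda P(\lambda)^t\le(n+1)F_p\lambda_t^p.$$
Here $p\ge1$, because $p=0$ would give $\Lambda\le n+1$. Let $v$ be the largest integer with $\binom vp\le F_p$. Then $p\le v\le n$, and
$$F_p<\binom{v+1}p\le(n+1)\binom vp.$$
All subsets of $[v]$ of size at most $p$ belong to $\mathcal F^*$.

Let $s$ be the least integer with $(1+\lambda)^s\ge6P(\lambda)$. Since $P(\lambda)\ge(1+\lambda)^p$, we have $s>p$. Moreover,
$$\binom sp\lambda_t^p\le(1+\lambda_t)^s=(1+\lambda)^{st}\le6(1+\lambda)P(\lambda)^t\le\frac1D\binom vp\lambda_t^p.$$
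In particular, $s<v$.

Choose a uniformly random $s$-subset $M$ of $[v]$, and let $f_M$ have feasible family $\mathcal F^*\cup2^M$. If $f_M(S)\ne f^*(S)$, then $S\subseteq M$ and $|S|>p$. Hence, for every fixed $S$,
$$\Pr_M\big[f_M(S)\ne f^*(S)\big]\le\binom sp\Big/\binom vp\le\frac1D. \tag{8}$$

Correct answers distinguish $f^*$ from each $f_M$. The feasibility probability $Z'$ of $f_M$ satisfies $Z'\ge(1+\lambda)^{s-n}\ge6Z$, so a $\frac12$-accurate $\hat Z$ distinguishes them.

Next take $i\notin M$. Every set in $2^M\setminus\mathcal F^*$ becomes infeasible for $f_M$ when $i$ is added. By (2),
$$(1-q)\,\mathrm{Inf}_i^{(q)}[f_M]\ge Z'-Z,\qquad(1-q)\max_j\mathrm{Inf}_j^{(q)}[f^*]\le Z.$$
Under either accuracy requirement for influences, $(1-q)\max_j\hat I_j$ is thus at most $3Z/2$ for $f^*$ and at least $2Z$ for $f_M$. In every case we obtain a test that accepts $f^*$ with probability at most $\frac13$, and accepts each $f_M$ with probability at least $\frac23$.

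Suppose that a classical algorithm makes $T$ expected queries on $f^*$. Run it on $f^*$ and on $f_M$ with the same random bits. The runs agree unless the first one queries a set on which the functions differ. By (8), this has probability at most $T/D$. Hence $T\ge D/3$.

For a quantum algorithm we use the hybrid bound of Bennett et al. [5]. It states that the final states on $f^*$ and $f_M$ are at distance at most $2\sum_{j=1}^T\sqrt{b_j(M)}$. Here $b_j(M)$ is the squared amplitude that the $j$th query of the run on $f^*$ places on sets where the functions differ. By (8), $\mathbb E_Mb_j(M)\le1/D$. The expected distance is thus at most $2T/\sqrt D$, and it must be at least a positive constant. ∎

*Proof of the lower bound in Theorem 1.1.* Apply Theorem 4.2 at $q=\frac12$ to the second function of Theorem 4.1. Then $D\ge c^n/(12(n+1)^3)$. ∎

For that function, $f^*=f$ and each $f_M$ is an ideal single structure. At $q=\frac12$, it has $p\approx0.13n$ and about 55% inliers.

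These functions do arise in linear regression. Take residuals $|\mathbf a_i^\top\theta-b_i|$ with $\mathbf a_i=(1,i,\dots,i^{p-1})$. Set $b_i=0$ for $i\in M$ and $b_i=\Gamma^i$ otherwise. Any $p$ points can be fitted exactly, and $\theta=0$ fits $M$. Any $p+1$ of the vectors satisfy a relation $\sum u_i\mathbf a_i=0$ with all $u_i\ne0$, so their feasibility requires $|\sum u_ib_i|\le\tau\sum|u_i|$. For large $\Gamma$, this fails unless all $p+1$ points lie in $M$. Taking $M=\emptyset$ realises $f$.

### 4.3 Quantum feasibility tests

Quantum robust fitting [7, 25] evaluates $f$ in superposition. The next result gives the largest possible worst-case saving from such queries.

**Theorem 4.3.** *Fix $q\in(0,1)$ and $\varepsilon\in(0,\frac12]$. The worst-case bounded-error quantum query complexity of computing $\varepsilon$-accurate estimates is $c_q^{n/2}$, up to factors polynomial in $n$. For tasks (a) and (b) of Theorem 1.1, it is $c^{n/2}$ up to such factors.*

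*Proof.* The lower bounds follow from Theorems 4.1 and 4.2.

For the upper bounds we use Montanaro's backtracking theorem [19]. Suppose that classical backtracking visits at most $T$ nodes of a binary tree of depth $L$. Then a quantum algorithm finds a marked leaf, or reports that there is none, with error probability $\delta'$, using $\sqrt T\,\mathrm{poly}(L)\log(1/\delta')$ evaluations of the node predicate.

Run Algorithm 2 with $\delta=1/10$. By Markov's inequality, there is a known $T=c_q^n\,\mathrm{poly}(n)$ such that, with probability at least $99/100$, none of its searches visits more than $T$ nodes.

Draw all the pieces of each tree in advance, which takes no queries. Replace each search by at most $C+1$ calls to Montanaro's algorithm, each looking for a feasible leaf not yet listed, and each stopped at the query budget for $T$. This either lists all feasible leaves or shows that there are more than $C$. The total number of calls is polynomial, so an inverse-polynomial $\delta'$ suffices. Task (b) follows by the reduction in Section 4.1. ∎

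This is a bound on queries only, since drawing all the pieces in advance may take longer.

### 4.4 Few upper zeros and quasiconvex residuals

Let $k$ be the size of a largest feasible set, and let $n_o=n-k$ be the number of outliers.

**Corollary 4.4.** *The following bounds hold for every $q$.*

*(i) If $f$ has $N$ upper zeros, then $\Lambda_q(f)\le N$.*

*(ii) If $f$ comes from quasiconvex residuals on $\mathbb R^p$, then $\Lambda_q(f)\le\binom{n_o+p}p$.*

*Proof.* Suppose that $F_a\le A\binom ka$ for all $a$. Since $P(\lambda)\ge(1+\lambda)^k$,
$$P(\lambda_t)\le A(1+\lambda)^{tk}\le A\,P(\lambda)^t,$$
so $\Lambda_q(f)\le A$. In case (i), we may take $A=N$.

In case (ii), feasible sets correspond to intersecting subfamilies of $n$ convex sets in $\mathbb R^p$, no $k+1$ of which meet. If $k\ge p$, the upper bound theorem for such families [14, 3] states that
$$F_a\le\sum_{i=0}^p\binom{n_o+p}i\binom{k-p}{a-i}.$$
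Since $\binom{n_o+p}i\le\binom{n_o+p}p\binom pi$ for $i\le p$, Vandermonde's identity gives $F_a\le\binom{n_o+p}p\binom ka$. If $k<p$, then for $a\le k$ we have $F_a\le\binom na\le\binom nk\binom ka$, and $\binom nk\le\binom{n_o+p}p$. ∎

For fixed $p$ and $q$, the cost of accurate influence estimation is thus polynomial on all quasiconvex data, whether ideal or not.

Part (i) also applies to a monotone DNF formula $\phi$ with $N$ terms, through $f(S)=1-\phi([n]\setminus S)$. Its satisfying assignments can be approximately counted and sampled with $N\,\mathrm{poly}(n,1/\varepsilon)$ expected evaluations of $\phi$. Unlike the algorithm of [16], this does not require access to the terms.

### 4.5 Pairwise feasibility and independent sets

Suppose that feasibility is decided by pairwise conflicts, so that $\mathcal F$ is the family of independent sets of a graph with $n\ge1$ vertices. Define
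$$\gamma=\sup_{r\ge1,\ 0\le t\le1}\left(\frac{1+r(2^t-1)}{(1+r)^t}\right)^{1/r}=1.0504\ldots \tag{9}$$
The supremum is attained near $r=7.2$.

For $z>0$, draw an independent set $I$ with probability $z^{|I|}/P(z)$. Let $e(z)$ and $V(z)$ be the mean and variance of $|I|$. The following lemma uses the double count behind the Moon–Moser inequality [20]. Related variance bounds appear in [9, 27].

**Lemma 4.5.** *For every graph with $n\ge1$ vertices and every $z>0$, we have $V(z)\ge e(z)^2/(zn)$.*

*Proof.* Put $X=|I|$. Let $A(I)$ be the number of vertices outside $I$ that can be added to it, and put $W=zA(I)$. Pairing $(I,v)$ with $(I\setminus\{v\},v)$ shows that, for any function $\varphi$,
$$\mathbb E\sum_{v\in I}\varphi(I\setminus\{v\})=\mathbb E\,[W\varphi(I)]. \tag{10}$$
Taking $\varphi=1$ gives $\mathbb EW=e$. Taking $\varphi(I)=|I|$ gives $\mathbb E[XW]=V+e^2-e$. Hence $\mathrm{Cov}(X,W)=V-e$.

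Now count the pairs $(v,u)$ such that $v\in I$ and $u$ can be added to $I\setminus\{v\}$. A vertex $u$ that can be added to $I$ occurs in $X$ pairs. Any other $u$ occurs in at most one pair, since $v$ must be $u$ itself or its only neighbour in $I$. Thus
$$\sum_{v\in I}A(I\setminus\{v\})\le n-A(I)+XA(I).$$
Using $\varphi=zA$ in (10), we get $\mathbb EW^2\le zn-e+\mathbb E[XW]$. Equivalently, $\mathrm{Var}\,W\le zn-2e+V$. The Cauchy–Schwarz inequality now gives
$$(V-e)^2\le V(zn-2e+V),$$
which simplifies to $e^2\le znV$. ∎

**Theorem 4.6.** *The independent sets of any $n$-vertex graph satisfy $\Lambda_{1/2}\le\gamma^n$. They can therefore be counted within a factor $1\pm\varepsilon$ with probability at least $1-\delta$, and sampled within total variation distance $\varepsilon$ of uniform, in expected time $\gamma^n\,\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ and polynomial space.*

*Proof.* Define $r(z)=n/e(z)-1/z$. Since $e=z\,\mathbb EA(I)\le z(n-e)$, we have $r(z)\ge1$. Since $e'(z)=V(z)/z$, Lemma 4.5 gives
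$$r'(z)=-\frac{nV}{ze^2}+\frac1{z^2}\le0.$$
Also,
$$(\ln P)'(z)=\frac{e(z)}z=\frac n{1+z\,r(z)}.$$

Fix $t\in(0,1]$, and put $z_0=2^t-1$ and $r=r(z_0)$. We have $r(z)\ge r$ on $(0,z_0]$ and $r(z)\le r$ on $[z_0,1]$. Integrating over these intervals gives
$$\ln P(z_0)\le\frac nr\ln(1+rz_0),\qquad\ln\frac{P(1)}{P(z_0)}\ge\frac nr\ln\frac{1+r}{1+rz_0}.$$
Consequently,
$$\ln\frac{P(z_0)}{P(1)^t}=(1-t)\ln P(z_0)-t\ln\frac{P(1)}{P(z_0)}\le\frac nr\ln\frac{1+rz_0}{(1+r)^t}\le n\ln\gamma.$$
This proves the bound on the bottleneck, and Theorem 3.4 gives the rest. ∎

### 4.6 2-CNF and Horn formulas

The solution sets of these formulas need not be closed under taking subsets. However, both can be encoded by families that are, without adding variables. The encodings are standard: the first is the correspondence between consistent order ideals and consistent antichains (see [4]), and the second uses least generators in a closure system.

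**Corollary 4.7.** *The solutions of an $n$-variable 2-CNF formula can be approximately counted and sampled, in the sense of Theorem 4.6, in expected time $\gamma^n$ times a polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. The same holds for Horn formulas with $c^n$ in place of $\gamma^n$. Both algorithms use polynomial space.*

*Proof.* In both cases, we can find a solution or detect that there is none in polynomial time. Assume that there is one, and identify each assignment with its set of true variables.

*2-CNF.* Negate variables so that $\emptyset$ is a solution. Each clause is then an implication $x\to y$ or a conflict $\neg x\vee\neg y$, where $x=y$ is allowed. The solutions are the sets that are closed under implications and contain no conflict.

Let $H(x)$ consist of $x$ and all variables reachable from it by implications. Form a graph whose vertices are the distinct conflict-free sets $H(x)$. Join two of them if one contains the other or if their union contains a conflict. This graph has at most $n$ vertices.

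The union of an independent set is a solution, since any conflict would lie in the union of two of its members. Conversely, a solution $S$ is the union of the maximal sets among $\{H(x):x\in S\}$, and these form an independent set.

No other independent set has union $S$. Indeed, if $\mathcal A$ does, then each $H(x)$ with $x\in S$ lies inside a member of $\mathcal A$. The members of $\mathcal A$ are themselves of this form and are pairwise incomparable, so they are exactly the maximal ones. We thus have an efficiently computable bijection, and Theorem 4.6 applies.

*Horn.* Solutions are closed under intersection. If $S$ lies in some solution, let $\mathrm{cl}(S)$ be the least solution containing it. Unit propagation computes $\mathrm{cl}(S)$ or detects that it does not exist.

Call $S$ *canonical* if $\mathrm{cl}(S)$ exists and $S$ has the least weight $\sum_{i\in S}2^i$ among the sets with that closure. Each solution is the closure of exactly one canonical set. To compute that set, scan the elements of the solution in decreasing order, deleting each one whose removal preserves the closure. Hence we can test in polynomial time whether a set is canonical.

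Suppose that a subset $T$ of a canonical set $S$ has the same closure as a lighter set $T'$. A solution contains $T$ exactly when it contains $T'$. So $(S\setminus T)\cup T'$ has the same closure as $S$ and is lighter, which is a contradiction. The canonical sets are therefore the zeros of an MBF, and Theorems 3.4 and 4.1 apply. ∎

## 5. Conclusion

Monotonicity alone makes rare feasible sets far easier to count than enumeration or direct sampling would suggest. Specifically:

1. The influences of any MBF can be estimated on their natural scale at a cost of $\Lambda_q(f)$ times a polynomial. Up to polynomial factors, no better guarantee can be given in terms of the numbers of feasible sets of each size.
2. Under the uniform measure, the optimal worst-case base is $1.0872\ldots$ for classical queries and its square root for quantum queries. Ideal single structures already force this cost.
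3. The same algorithm lowers the base for approximately counting independent sets and 2-CNF solutions to less than $1.0505$.

The polynomial factors are large and have not been optimised, and we make no claim about practical speed. The lower bounds concern algorithms that access the data only through feasibility tests, and their worst-case instances have model dimension proportional to $n$. Finally, our results guarantee accurate influences. Whether those influences rank the outliers of a non-ideal data set correctly is a separate question.
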